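\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\X}{\mathcal S}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\law}{\mathcal L}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\W}[1]{\left\|#1\right\|_{\mathrm W}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\title{Variance Determines the Measure Concentration\\ of Markov Tree Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constants, the whole concentration function of a Markov tree process whose nonzero four-point probabilities are bounded below. The answer involves only variances of Lipschitz functions; in particular, a variance bound for all such functions implies the matching Gaussian tail bound. No contraction, mixing or degree condition is needed, and the result extends to graphical models of bounded treewidth. For a fixed kernel on a regular tree we locate the threshold for Gaussian concentration. It is given neither by the contraction coefficient nor by the second eigenvalue. When the kernel may depend on birth order, Gaussian concentration is undecidable.
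\end{abstract}

\section{Introduction}

Many concentration inequalities for dependent variables are proved by bounding the effect of each variable on the others and adding up these effects. For Markov chains this was done by Marton~\cite{marton}, Samson~\cite{samson}, and Kontorovich and Ramanan~\cite{kram}; see~\cite{krag} for a general account. Such arguments give sufficient conditions. Here we ask when a given Markov tree process actually concentrates, and how strongly.

Let $X=(X_v)_{v\in V}$ consist of $n$ random variables with values in a finite set $\X$, and give $\X^V$ the unnormalized Hamming metric. Write $K$ for the largest constant such that
\begin{equation}\label{eq:K}
\P\{|f(X)-\E f(X)|>t\}\le 2\exp(-Kt^2)
\end{equation}
for all $t>0$ and all $1$-Lipschitz $f$. For independent variables, McDiarmid's inequality gives $K\ge2/n$. A family of processes has \emph{Gaussian concentration} if $nK$ is bounded away from zero.

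Kontorovich~\cite{kont} proved Gaussian concentration for Markov tree processes of bounded width whose kernels have contraction coefficient at most $\theta<1$, and proposed extending the theory to other directed acyclic models. Shriver~\cite{shriver} sharpened this to
\begin{equation}\label{eq:shriver}
\frac2K\le\sum_{v}\Bigl(\sum_{u\in T_v}\theta^{|u|-|v|}\Bigr)^2,
\end{equation}
where $T_v$ is the subtree rooted at $v$ and $|v|$ is the depth of $v$; see also~\cite{beg} for the binary tree. On the $d$-ary tree, (\ref{eq:shriver}) gives Gaussian concentration when $d\theta^2<1$. Shriver showed that the Ising model nearly attains (\ref{eq:shriver}), so little more can be said in terms of $\theta$ alone. In the other direction, the variance of sums forces the Kesten--Stigum condition $d\lambda^2\le1$, where $\lambda$ is the modulus of the second eigenvalue~\cite{ks}. For a general kernel these two conditions are far apart.

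Our main result (Theorem~\ref{thm:main}) gives matching upper and lower tail bounds for each individual process, at every deviation level. It implies that
\begin{equation}\label{eq:equiv}
1/K\asymp\sup\{\Var f(X): f\text{ is $1$-Lipschitz}\},
\end{equation}
with constants independent of the tree. It covers hidden variables and Bayesian networks of bounded treewidth. The right side of (\ref{eq:equiv}) is the spread constant of Alon, Boppana and Spencer~\cite{abs}, and in general metric probability spaces it can be much smaller than the left side~\cite{bht}. We go on to estimate it on arbitrary trees and to find the threshold on regular trees.

\section{The concentration function of Markov tree processes}

\subsection{Notational preliminaries}

We assume $|\X|\ge2$, write $X_A=(X_v)_{v\in A}$, and denote laws by $\law$. Fix weights $c_v\ge0$. For $A\subset V$, let $\Lip(A)$ be the set of $f:\X^A\to\mathbb R$ with
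\[
|f(x)-f(y)|\le\sum_{v\in A}c_v\mathbf 1_{\{x_v\ne y_v\}}.
\]
From now on $K$ refers to the class $\Lip(V)$. A weight of zero hides a variable, so hidden Markov trees and marginals on the leaves are included. We often write $f$ for $f(X_A)$.

For a signed measure $\tau$ on $\X^A$ put $\TV\tau=\frac12\|\tau\|_1$. If $\tau$ has total mass zero, put $\W\tau=\sup_{f\in\Lip(A)}\int f\,d\tau$. By Kantorovich duality, $\W{\mu-\nu}$ is the least expected weighted Hamming distance in a coupling of $\mu$ and $\nu$.

Define
\[
\sigma(A)=\max_{f\in\Lip(A)}\sqrt{\Var f},\qquad \sigma=\sigma(V),
\]
and, for integers $p\ge1$,
\begin{equation}\label{eq:sp}
\sigma_p=\max\Bigl\{\sum_{j=1}^p\sigma(A_j): A_1,\dots,A_p\subset V\text{ disjoint}\Bigr\}.
\end{equation}
Empty sets are allowed. Note that $\sigma_p\le\sigma_{jp}\le j\sigma_p$ for integers $j\ge1$.

\subsection{Definition of the processes}

\subsubsection{Graph-theoretic preliminaries}

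Let $G$ be a graph on $V$. For $P\subset V$, let $\partial P$ be the set of vertices outside $P$ with a neighbor in $P$. A {\bf tree decomposition} of $G$ is a rooted tree $\T$ with a {\bf bag} $B_s\subset V$ at each node $s$, subject to two conditions. Every edge of $G$ lies in a bag, and for each $v\in V$ the nodes whose bags contain $v$ form a nonempty connected set. We write $\tp(v)$ for the highest of these nodes. If $P$ is connected in $G$, then the nodes whose bags meet $P$ are connected in $\T$.

The graph has {\bf treewidth} at most $k$ if the bags can be chosen of size at most $k+1$. Trees have treewidth at most $1$, whatever their degrees and level sizes. We will use the fact that closing a set of $m\ge1$ nodes of a rooted tree under lowest common ancestors yields at most $2m-1$ nodes.

\subsubsection{Markov measures}

A {\bf Markov tree process} on a tree $T=(V,E)$ with root $o$ has law
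\[
\P\{X=x\}=p_o(x_o)\prod_{(u,v)\in E}p_{uv}(x_v\mid x_u).
\]
Its {\bf contraction coefficient} $\theta$ is the maximum of $\TV{p_{uv}(\cdot\mid a)-p_{uv}(\cdot\mid a')}$ over edges and pairs of states.

More generally, $X$ is {\bf Markov with respect to $G$} if, for every $R\subset V$, its restrictions to the components of $G-R$ are independent given $X_R$. Applying this with $\partial Q$ in place of $R$ shows that
\begin{equation}\label{eq:markov}
\law(X_Q\mid X_R)=\law(X_Q\mid X_{\partial Q})\quad\text{if $Q$ is a union of components of $G-R$.}
\end{equation}
A Bayesian network is Markov with respect to its moral graph, in which each vertex and its parents form a clique.

We call $X$ a {\bf $(k,\eps)$-process} if it is Markov with respect to a graph of treewidth at most $k$ and
\begin{equation}\label{eq:eps}
\P\{X_U=x_U\}\in\{0\}\cup[\eps,1]\qquad\text{whenever }|U|\le2k+2.
\end{equation}
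There are two basic examples.
\begin{itemize}
\item A Bayesian network with all conditional probabilities at least $\eps_0$ and a moral graph of treewidth $k$ is a $(k,\eps_0^{2k+2})$-process.
\item Take any tree, put one irreducible aperiodic kernel $M$ on every edge, and give the root the stationary law $\pi$. We call this the {\bf stationary process} with kernel $M$. It is a $(1,\eps_0^7)$-process, where $\eps_0>0$ is the infimum of the nonzero entries of the powers of $M$. Indeed, close $U$ under lowest common ancestors. A joint probability on the resulting set is a product of one entry of $\pi$ and at most six entries of powers of $M$.
\end{itemize}
The second example allows hard constraints and $\theta=1$.

\subsection{Statement of results}

\begin{thm}\label{thm:main}
For each $\eps\in(0,1]$ there is a constant $C$, at most polynomial in $1/\eps$, such that the following hold for every $(k,\eps)$-process, all weights and every integer $p\ge1$.
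\begin{itemize}
\item[(a)] Every $f\in\Lip(V)$ satisfies $\P\{|f-\E f|>C\sigma_p\}\le e^{-p}$.
\item[(b)] Some $f\in\Lip(V)$ satisfies $\P\{f-\E f\ge\sigma_p/C\}\ge2^{-p}/C$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:K}
Every $(k,\eps)$-process satisfies $\dfrac1{2C^2\sigma^2}\le K\le\dfrac2{\sigma^2}$.
\end{cor}

\begin{rem}
A Poincar\'e inequality $\Var f\le\tau\sum_v\E\Var(f\mid X_{V\setminus\{v\}})$ gives $\sigma^2\le\frac\tau4\sum_vc_v^2$. For $(k,\eps)$-processes, a spectral gap for the Glauber dynamics therefore implies McDiarmid's inequality, with a loss of order $\tau$ in the exponent.
\end{rem}

\begin{rem}
The bound on treewidth cannot be dropped. Take $k$ fair bits and $N=2^k$ further bits. Given the first $k$, let the others be independent, with mean $3/4$ if the first $k$ all equal $1$ and mean $1/4$ otherwise. This network has treewidth $k$ and conditional probabilities at least $1/4$. With unit weights, conditioning on whether the first $k$ bits all equal $1$ gives $\sigma^2\le(k^2+N)/4+2^{-k}(N+k)^2=O(N)$. For large $k$, the sum of the $N$ bits exceeds its mean by more than $N/4$ with probability at least $2^{-k-1}$. Hence $K\sigma^2=O(k2^{-k})$.
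\end{rem}

To estimate $\sigma$ for a Markov tree process, define the {\bf influence} of $v$ by
\[
\delta_v=\max_{a,a'}\W{\law(X_{T_v}\mid X_v=a)-\law(X_{T_v}\mid X_v=a')},
\]
the maximum being over states of positive probability. Put $\Delta^2=\sum_v\delta_v^2$. The first assertion below is the usual martingale bound. The second says that this bound is nearly attained by the given process.

\begin{thm}\label{thm:infl}
Every Markov tree process satisfies $K\ge2/\Delta^2$ and $\sigma\le\Delta/2$. If it is a $(1,\eps)$-process with $\theta<1$, then
\[
\sigma\ge\frac{(1-\theta)\sqrt\eps}{2\sqrt{1+\log n}}\,\Delta .
\]
\end{thm}

Now fix an irreducible aperiodic kernel $M$. Let $\mu_a^h$ be the law of the $d^h$ leaves of the complete $d$-ary tree of depth $h$, given the state $a$ at the root. With unit weights, put $w_h=\max_{a,a'}\W{\mu_a^h-\mu_{a'}^h}$. Coupling level $m$ optimally, and then the leaves below each disagreement, gives $w_{m+h}\le w_mw_h$. We may thus define the {\bf $d$-ary contraction rate}
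\[
\gamma_d=\frac1d\lim_{h\to\infty}w_h^{1/h}=\frac1d\inf_{h\ge1}w_h^{1/h}.
\]
Independent coupling gives $w_h<d^h$ once $M^h$ is positive, so $\gamma_d<1$.

\begin{thm}\label{thm:thr}
Let $X$ be the stationary process with kernel $M$ on the complete $d$-ary tree of depth $h$, where $d\ge2$. The constants below do not depend on $h$.
\begin{itemize}
\item[(a)] If $d\gamma_d^2<1$, then $1/K\le C_1\sum_vc_v^2$ for all weights.
\item[(b)] If $d\gamma_d^2>1$, let $\beta=1+\log_d\gamma_d\in(\frac12,1)$ and fix $\beta'\in(\beta,1)$. With unit weights,
\[
C_2^{-1}\,p\,(n/p)^\beta\le\sigma_p\le C_2\,p\,(n/p)^{\beta'}\qquad(1\le p\le n).
\]
In particular $K=n^{-2\beta+o(1)}$, and Gaussian concentration fails.
\end{itemize}
\end{thm}

The hypothesis of (a) says that $w_h<d^{h/2}$ for some $h$, and Shriver's condition is the case $h=1$. His argument also works with other metrics on $\X$. Accordingly, let $W_\rho$ denote the transportation distance for a pseudometric $\rho$ on $\X$, and let $\kappa$ be the infimum of those $b$ for which some metric $\rho$ satisfies
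\begin{equation}\label{eq:kappa}
W_\rho\bigl(M(a,\cdot),M(a',\cdot)\bigr)\le b\,\rho(a,a')\qquad\text{for all }a,a'.
\end{equation}
Thus $\kappa\le\theta$, and $1-\kappa$ is the supremum over metrics of the coarse Ricci curvature of $M$ in the sense of Ollivier~\cite{ollivier}.

\begin{thm}\label{thm:gamma}
The rates $\gamma_d$ have the following properties.
\begin{itemize}
\item[(a)] $\lambda=\gamma_1\le\gamma_2\le\cdots$, and $\gamma_d\to\kappa$ as $d\to\infty$.
\item[(b)] If reconstruction is impossible on the $d$-ary tree, that is, if $\max_{a,a'}\TV{\mu_a^h-\mu_{a'}^h}\to0$, then $\gamma_d=\lambda$.
\item[(c)] For every $d\ge2$ and $\zeta>0$ there is a symmetric kernel with positive entries such that $\lambda\le\zeta$ and $\gamma_d\ge1-\zeta$.
\end{itemize}
\end{thm}

\begin{rem}
By (c), an arbitrarily small second eigenvalue is compatible with Lipschitz fluctuations of size $n^{0.99}$ on the binary tree. So the threshold is not the Kesten--Stigum bound. It is not the reconstruction threshold either: the ferromagnetic Potts kernel has $\theta=\lambda$, yet with at least five states it permits reconstruction below that bound~\cite{sly}.

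Nor is it given by one-step contraction in any metric, as a secret-sharing kernel of the kind used by Mossel and Peres~\cite{mp} shows. The states are the polynomials $P$ over $\mathbb F_q$ of degree at most $d+1$ with $P(0)\notin\{0,1\}$, where $q$ is large. A child of $P$ draws $x$ uniformly from $\mathbb F_q\setminus\{0,1\}$ and takes a uniform state $P'$ with $(P'(0),P'(1))=(x,P(x))$. The values of $P'$ at any $d$ other points are independent and uniform, so $w_2=0$ and $\gamma_d=0$. Distinct rows of $M$ are at total variation distance at least $1-\frac{d+1}{q-2}$. Applying (\ref{eq:kappa}) to a closest pair gives the same lower bound for $\kappa$.
\end{rem}

Our last result rules out an effective criterion once several kernels are allowed.

\begin{thm}\label{thm:und}
Let $M_1,\dots,M_9$ be stochastic matrices with positive rational entries on a common state space. On the complete $9$-ary trees, give the root the uniform law and use $M_i$ on every edge to an $i$th child. No algorithm decides, given $M_1,\dots,M_9$, whether this family has Gaussian concentration.
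\end{thm}

\subsection{Proof of main result}

We will condition on a union of $O(p)$ bags, chosen so that the remaining pieces have small variance and the conditional mean cannot move far. The first lemma holds for any process.

\begin{lem}\label{lem:basic}
Let $A$ be the disjoint union of $A_1,\dots,A_m$, and let $f\in\Lip(A)$.
\begin{itemize}
\item[(a)] $\sum_j\sigma(A_j)^2\le\sigma(A)^2$. In particular $\sigma(\cdot)$ is monotone and $\sigma_p\le\sigma\sqrt p$.
\item[(b)] If $\P(F)\ge\eps$, then $\Var(f\mid F)\le\sigma(A)^2/\eps$ and $\W{\law(X_A\mid F)-\law(X_A)}\le\sigma(A)/\sqrt\eps$.
\item[(c)] Let $\nu=\bigotimes_j\nu_j$ and $\nu'=\bigotimes_j\nu_j'$, where $\nu_j,\nu_j'$ are laws on $\X^{A_j}$. Then $\W{\nu-\nu'}\le\sum_j\W{\nu_j-\nu_j'}$ and, for real $s$,
\[
\Var_\nu f\le\sum_j\sup_{g\in\Lip(A_j)}\Var_{\nu_j}g,\qquad
\E_\nu e^{s(f-\E_\nu f)}\le\prod_j\sup_{g\in\Lip(A_j)}\E_{\nu_j}e^{s(g-\E_{\nu_j}g)}.
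\]
\end{itemize}
\end{lem}

\begin{proof}
For (a), let $f_j$ attain $\sigma(A_j)$. Each $\sum_j\pm f_j$ lies in $\Lip(A)$, and the average of its variance over the signs is $\sum_j\sigma(A_j)^2$. Both bounds in (b) follow from $\E[(f-\E f)^2\mid F]\le\sigma(A)^2/\eps$. For the first bound in (c), take a product of couplings. For the others, reveal the blocks in turn. Given the earlier blocks, the $j$th martingale difference is a centered member of $\Lip(A_j)$.
\end{proof}

For the rest of this subsection, $X$ is a $(k,\eps)$-process with graph $G$ and a tree decomposition $\T$ with bags of size at most $k+1$. Put $\Lambda=(6/\eps)\log_2(5/\eps)$. We first obtain exponential tails, by the stopping-time argument of John and Nirenberg~\cite{jn}.

\begin{lem}\label{lem:exp}
Let $f\in\Lip(A)$. If $\sigma(A)>0$, then
\begin{equation}\label{eq:exp}
\E\exp\Bigl(\frac{\eps|f-\E f|}{6\sigma(A)}\Bigr)\le5.
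\end{equation}
If $\P(F)\ge\eps$ and $|s|\Lambda\sigma(A)\le1$, then
\begin{equation}\label{eq:mgf}
\log\E\bigl[e^{s(f-\E[f\mid F])}\bigm|F\bigr]\le3s^2\Lambda^2\sigma(A)^2.
\end{equation}
\end{lem}

\begin{proof}
If $\sigma(A)=0$ then $f$ is almost surely constant, so assume $b=\sigma(A)/\eps>0$. List $V$ as $v_1,\dots,v_n$ in order of nondecreasing depth of $\tp(v)$. Let $U_i=\{v_1,\dots,v_i\}$, and let $P$ be a component of $G-U_i$.

We claim that $\partial P$ lies in one bag. Let $r$ be the highest node whose bag meets $P$; then $r=\tp(v)$ for some $v\in P$. A vertex $u\in\partial P$ lies in a bag at or below $r$. Since $u$ precedes $v$, the node $\tp(u)$ is no deeper than $r$. The nodes whose bags contain $u$ are connected, so $u\in B_r$, as claimed.

Given $X_{U_i}$, the blocks $X_{A\cap P}$ are independent. By (\ref{eq:markov}), (\ref{eq:eps}) and the claim, each has its original law conditioned on an event of probability at least $\eps$. Lemma~\ref{lem:basic} gives
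\begin{equation}\label{eq:bmo}
\Var(f\mid X_{U_i})\le\frac1\eps\sum_P\sigma(A\cap P)^2\le\frac{\sigma(A)^2}\eps=\eps b^2.
\end{equation}
Let $Z_i=\E[f\mid X_{U_i}]-\E f$. By the same three facts, every possible value of $X_{v_{i+1}}$ has conditional probability at least $\eps$ given $X_{U_i}$. Hence (\ref{eq:bmo}) yields $|Z_{i+1}-Z_i|\le b$.

Put $Z^*=\max_i|Z_i|$ and let $t\ge0$. At the first time $i$ with $|Z_i|>t$ we have $|Z_i|\le t+b$. By Kolmogorov's maximal inequality and (\ref{eq:bmo}), the martingale later moves more than $2b$ from $Z_i$ with conditional probability at most $1/4$. Thus $\P\{Z^*>t+3b\}\le\frac14\P\{Z^*>t\}$, and so $\P\{Z^*>t\}\le4e^{-t/(3b)}$. Integration gives (\ref{eq:exp}).

Finally, let $Y,Y'$ be independent, each with the law of $(f-\E f)/(\Lambda\sigma(A))$ given $F$. Conditioning multiplies the bound in (\ref{eq:exp}) by at most $1/\eps$, so Jensen's inequality gives $\E e^{|Y|}\le2$. For $|a|\le1$,
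\[
\E e^{a(Y-\E Y)}\le\E\cosh\bigl(a(Y-Y')\bigr)\le1+a^2\,\E[\cosh(Y-Y')-1]\le1+3a^2.
\]
Taking $a=s\Lambda\sigma(A)$ proves (\ref{eq:mgf}).
\end{proof}

The next lemma cuts the graph into pieces, measuring their size by $\sigma(\cdot)$. Closing under common ancestors is a standard device for tree decompositions.

\begin{lem}\label{lem:cut}
Suppose $t=\sigma_p/p>0$. There is a set $R\subset V$ with the following properties.
\begin{itemize}
\item[(a)] The components $P$ of $G-R$ satisfy $|\partial P|\le2k+2$, $\sigma(P)\le t$ and $\sum_P\sigma(P)^2\le2pt^2$.
\item[(b)] $V$ can be partitioned into at most $6p$ sets $Q$. Each is either a subset of $R$ of size at most $k+1$, or a union of components of $G-R$ with $|\partial Q|\le2k+2$.
\end{itemize}
\end{lem}

\begin{proof}
By (\ref{eq:sp}),
\begin{equation}\label{eq:pack}
\text{there do not exist $p$ disjoint sets $A$ with $\sigma(A)>t$.}
\end{equation}
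Visit the nodes of $\T$ from the bottom up. At a node $s$, let $A_s$ consist of the vertices $v$ with $\tp(v)=s$, together with the sets $A_{s'}$ of the unmarked children $s'$ of $s$. Mark $s$ if $\sigma(A_s)>t$. The sets of the marked nodes are disjoint, so at most $p-1$ nodes are marked. Add the root and close under lowest common ancestors, obtaining a set $\M$ of fewer than $2p$ nodes. Put $R=\bigcup_{s\in\M}B_s$.

A component of $\T-\M$ has one neighbor in $\M$ above it. It has at most one below it, since the lowest common ancestor of two would lie in the component. Group the components by their sets of neighbors. A group is determined by its lower neighbor if there is one, and by its upper neighbor otherwise. So there are at most $2|\M|$ groups.

Let $P$ be a component of $G-R$. The nodes whose bags meet $P$ lie in a single component $\mathcal C$ of $\T-\M$. The highest node $s$ of $\mathcal C$ is unmarked and $P\subset A_s$, so $\sigma(P)\le t$. A vertex of $\partial P$ lies in a bag of $\mathcal C$ and in a bag of $\M$, hence in the bag of a neighbor of $\mathcal C$. Thus all the $P$ belonging to one group have their boundaries in the same two bags. Take their union, group by group, and split $R$ into at most $|\M|$ subsets of bags. This proves (b) and the first two bounds in (a).

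Suppose that $\sum_P\sigma(P)^2>2pt^2$. Each term is at most $t^2$, so we can greedily form $p$ disjoint collections of components, each with sum in $(t^2,2t^2]$. By Lemma~\ref{lem:basic}(a), their unions contradict (\ref{eq:pack}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\sigma_p>0$. Take $t$, $R$ and the sets $Q$ from Lemma~\ref{lem:cut}.

(a) Given $X_R$, the blocks $X_Q$ are independent, and each has its original law conditioned on the values of at most $2k+2$ variables. By Lemma~\ref{lem:basic}(b,c),
\[
\Bigl\|\law(X\mid X_R)-\bigotimes_Q\law(X_Q)\Bigr\|_{\mathrm W}\le\sum_Q\frac{\sigma(Q)}{\sqrt\eps}\le\frac{6\sigma_p}{\sqrt\eps}.
\]
The product measure does not depend on $X_R$. Therefore, almost surely,
\[
|\E[f\mid X_R]-\E f|\le12\sigma_p/\sqrt\eps\le\Lambda\sigma_p.
\]
Next apply (\ref{eq:mgf}) to each component $P$ of $G-R$, with $s=\pm1/(\Lambda t)$. By Lemma~\ref{lem:basic}(c),
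\[
\log\E\bigl[e^{s(f-\E[f\mid X_R])}\bigm|X_R\bigr]\le\frac3{t^2}\sum_P\sigma(P)^2\le6p.
\]
Markov's inequality gives $\P\{|f-\E[f\mid X_R]|>8\Lambda\sigma_p\}\le2e^{-2p}\le e^{-p}$. So (a) holds for any $C\ge9\Lambda$.

(b) Let $A_1,\dots,A_p$ attain (\ref{eq:sp}), and let $f_j\in\Lip(A_j)$ be centered with variance $\sigma(A_j)^2$. Put $a=\eps^3/6480$. By (\ref{eq:exp}), $\E|f_j|^3\le\sigma(A_j)^3/a$. Since $(\E f_j^2)^2\le\E|f_j|\,\E|f_j|^3$, we get $\E|f_j|\ge a\sigma(A_j)$. The sum $S=\sum_j|f_j|$ thus has $\E S\ge a\sigma_p$ and $\E S^2\le\sigma_p^2$. By the Paley--Zygmund inequality, $\P\{S\ge a\sigma_p/2\}\ge a^2/4$. Now $S$ is the maximum of the $2^p$ centered Lipschitz functions $\sum_j\pm f_j$. One of them is therefore at least $a\sigma_p/2$ with probability at least $2^{-p}a^2/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:K}]
Integrating (\ref{eq:K}) gives $\sigma^2\le2/K$. Conversely, assume $\sigma>0$ and put $x=t^2/(C\sigma)^2$. Theorem~\ref{thm:main}(a) and $\sigma_p\le\sigma\sqrt p$ give $\P\{|f-\E f|>t\}\le e^{-\lfloor x\rfloor}\le2e^{-x/2}$.
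\end{proof}

\subsection{Influences and the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:infl}]
Reveal the variables in breadth-first order. Given those before $v$, the block $X_{T_v}$ is independent of the other unrevealed variables. The martingale difference at $v$ therefore ranges in an interval of length at most $\delta_v$. This gives $\sigma\le\Delta/2$, and the Azuma--Hoeffding inequality gives $K\ge2/\Delta^2$.

For the converse, fix $R\subset V$. For $v\in R$, let $R_v$ be the set of $u\in R$ whose nearest proper ancestor in $R$ is $v$, and put $P_v=T_v\setminus\bigcup_{u\in R_v}T_u$. Given two states at $v$, couple the two laws of $X_{P_v}$ optimally. By Lemma~\ref{lem:basic}(b) this costs at most $2\sigma(P_v)/\sqrt\eps$. For each $u\in R_v$, couple the states at $u$ so that they differ with probability at most $\theta$, and then couple the rest of $T_u$ optimally. Hence
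\[
\delta_v\le\frac{2\sigma(P_v)}{\sqrt\eps}+\theta\sum_{u\in R_v}\delta_u.
\]
The sets $P_v$ are disjoint, as are the sets $R_v$. Summing over $v\in R$ and using Lemma~\ref{lem:basic}(a),
\[
(1-\theta)\sum_{v\in R}\delta_v\le2\sigma\sqrt{|R|/\eps}.
\]
So the $m$th largest influence is at most $2\sigma/((1-\theta)\sqrt{\eps m})$. Square and sum over $m\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Fix $b\in(\gamma_d,1)$ and $m$ with $w_m\le(db)^m$. Take an optimal coupling of $\mu_a^m$ and $\mu_{a'}^m$, and apply one uniformly random automorphism of the tree to both copies. Each leaf now disagrees with probability at most $w_m/d^m\le b^m$. Fill in the intermediate levels of each copy from its conditional law. Repeat independently below each disagreeing leaf, and make the copies identical below the other leaves. In this coupling a vertex at depth $j$ disagrees with probability at most $b^{j-m}$.

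Let $c^{(j)}_v$ be the total weight of the descendants of $v$ at distance $j$. Then $\delta_v\le\sum_jb^{j-m}c_v^{(j)}$, so
\begin{equation}\label{eq:Delta}
\Delta\le\sum_{j\ge0}b^{j-m}\|c^{(j)}\|_2\le\sum_{j\ge0}b^{j-m}\min\{d^{j/2}\|c\|_2,\|c\|_1\}.
\end{equation}
For (a), choose $b<d^{-1/2}$ and apply Theorem~\ref{thm:infl}.

For (b), choose $b=d^{\beta'-1}$ and let $c$ be the indicator of a set $A$. Splitting (\ref{eq:Delta}) at $d^j=|A|$ gives two geometric sums, and shows that $\sigma(A)=O(|A|^{\beta'})$ for unit weights. The upper bound on $\sigma_p$ follows by concavity. For the lower bound, let $j=\lfloor\log_dp\rfloor\le h$. By Lemma~\ref{lem:basic}(b), each of the $d^j$ subtrees $T_v$ with $|v|=j$ satisfies
\[
\frac{2\sigma(T_v)}{\sqrt{\min_a\pi_a}}\ge w_{h-j}\ge(d\gamma_d)^{h-j}=d^{\beta(h-j)}.
\]
Use these subtrees in (\ref{eq:sp}). The statement about $K$ follows from Corollary~\ref{cor:K}.
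\end{proof}

Lower bounds on $\gamma_d$ come from showing that typical configurations behave like the words of a concatenated error-correcting code.

\begin{lem}\label{lem:code}
Let $D=d^m$, $r>0$ and $0<\eta<1$, with $D\eta^2\ge8$. Let $\rho$ be a pseudometric on $\X$ with maximum $1$. Let $\mathcal G$ be a set of configurations on the $d$-ary tree of depth $m$ that has probability at least $1-\eta/4$ given any root state. Suppose that
\[
\sum_{v\in J}\rho(x_v,y_v)\ge rD\,\rho(x_o,y_o)
\]
for all $x,y\in\mathcal G$ and every set $J$ of at least $(1-2\eta)D$ leaves. Then $\gamma_d^m\ge r$.
\end{lem}

\begin{proof}
Call every configuration of depth $0$ good. Call one of depth $(j+1)m$ good if its restriction to depth $m$ lies in $\mathcal G$ and at most $\eta D$ of the subtrees rooted at depth $m$ are not good.

Given any root state, a configuration fails to be good with probability at most $\eta/2$. Indeed, suppose this holds at depth $jm$. Given the levels up to $m$, the number of subtrees that are not good has mean and variance at most $\eta D/2$. It exceeds $\eta D$ with probability at most $2/(\eta D)\le\eta/4$, which completes the induction.

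For two good configurations, let $J$ index the subtrees that are good in both. A second induction shows that the sum of $\rho(x_v,y_v)$ over the leaves at depth $jm$ is at least $(rD)^j\rho(x_o,y_o)$. Choose root states at distance $1$. Any coupling of the leaves extends to a coupling of the whole configurations, and both are good with probability at least $1-\eta$. So $w_{jm}\ge(1-\eta)(rD)^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
(a) For $d=1$, $w_h$ is the contraction coefficient $\theta(M^h)$. This is the $\ell_1$ operator norm of $M^h$ on row vectors of sum zero, so $\gamma_1=\lambda$. Restricting a symmetrized optimal coupling on the $(d+1)$-ary tree to a $d$-ary subtree gives $\gamma_d\le\gamma_{d+1}$. Using (\ref{eq:kappa}) on every edge gives $w_h=O((db)^h)$, so $\gamma_d\le\kappa$.

For the limit, assume $\kappa>0$. Write $\Phi\rho(a,a')$ for the left side of (\ref{eq:kappa}), and $\rho_0$ for the discrete metric. The map $\Phi$ is continuous and preserves pseudometrics. For $s>0$, apply Brouwer's theorem to the normalization of $\rho\mapsto\Phi\rho+s\rho_0$ on the pseudometrics whose entries sum to $1$. It gives a solution of $\Phi\rho+s\rho_0=b\rho$. This $\rho$ is a metric, so $b\ge\kappa$. Letting $s\to0$ along a subsequence and rescaling, we obtain a pseudometric $\rho$ with maximum $1$ and $\Phi\rho\ge\kappa\rho$. Let $\rho_*$ be its least positive value.

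Take $m=1$ and a small $\eta$. Let $\mathcal G$ be the event that the empirical law of the children is within $\eta$ of $M(x_o,\cdot)$ in total variation. For large $d$ it has the probability required in Lemma~\ref{lem:code}, and
\[
\sum_{v\in J}\rho(x_v,y_v)\ge d\,(\kappa\rho(x_o,y_o)-4\eta).
\]
The lemma applies with $r=\kappa-4\eta/\rho_*$, since its hypothesis is trivial when $\rho(x_o,y_o)=0$. Let $d\to\infty$ and then $\eta\to0$.

(b) We linearize around the stationary law, as is customary in reconstruction problems~\cite{jm,sz}. If $\tau$ has mass zero and $\tau'$ is any signed measure on other coordinates, integrating first against $\tau$ gives
\begin{equation}\label{eq:tensor}
\W{\tau\otimes\tau'}\le\W\tau\|\tau'\|_1.
\end{equation}
For a row vector $u$ of sum zero, put $|u|_h=\|\sum_au_a\mu_a^h\|_{\mathrm W}$, so that $|u|_h\le\frac12\|u\|_1w_h$. Let $\nu=\sum_b\pi_b\mu_b^h$ and $\xi_a=\sum_bM(a,b)\mu_b^h-\nu$. Then $\W{\xi_a}\le w_h$, and $t_h=\max_a\|\xi_a\|_1\to0$ by hypothesis.

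Expand $\mu_a^{h+1}=(\nu+\xi_a)^{\otimes d}$ and sum against $u_a$. The term with no factor $\xi_a$ cancels. Each of the $d$ terms with one such factor has norm at most $|uM|_h$. Bounding the others by (\ref{eq:tensor}), we get, once $t_h\le1$,
\[
|u|_{h+1}\le d\,|uM|_h+2^dt_hw_h\|u\|_1.
\]
Iterate this a fixed number $m$ of times, using $w_{h+j}\le d^jw_h$ and $\|uM^j\|_1\le\|u\|_1$. The result is $w_{h+m}\le d^m(\theta(M^m)+o(1))w_h$ as $h\to\infty$. Hence $\gamma_d\le\theta(M^m)^{1/m}$, which tends to $\lambda$.

(c) Choose $m$ with $D=d^m\ge512$ and $4^{-1/m}\ge1-\zeta$. By Lubotzky, Phillips and Sarnak~\cite{lps}, for infinitely many $q$ there are $q$-regular graphs of arbitrarily large girth with all adjacency eigenvalues but one of modulus at most $2\sqrt{q-1}$. Take such a graph $H$ with girth greater than $4m$, with $2/\sqrt q\le\zeta$ and with $q\ge64D(d+1)$. Let $M$ move to a uniform neighbor in $H$ with probability $1-1/q$, and to a uniform vertex otherwise. It is symmetric and positive, and $\lambda\le\zeta$.

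Let $\mathcal G$ be the set of homomorphisms from the tree of depth $m$ to $H$ that are injective on the neighbors of each vertex. Generate the at most $2D$ nonroot states one at a time. Each creates a first violation with probability at most $(d+1)/q$, so $\mathcal G$ has probability at least $31/32$.

Suppose $x,y\in\mathcal G$ agree at two leaves below different children of the root. They map the path between these leaves to nonbacktracking walks of length $2m$ with the same endpoints. By the girth condition the walks coincide, so $x_o=y_o$. Thus, if $x_o\ne y_o$, at least $D/2$ leaves disagree. Lemma~\ref{lem:code} applies with the discrete metric, $\eta=1/8$ and $r=1/4$.
\end{proof}

\subsection{Undecidability}

By a \emph{series} we mean a function on nonempty words of the form $\omega\mapsto\psi^\top H_{\omega_m}\cdots H_{\omega_1}\phi$, with integer matrices and vectors. Series are effectively closed under sums and pointwise products. It is undecidable whether a probabilistic automaton with rational data accepts some word with probability greater than $1/2$~\cite[p.~190]{paz}. Clearing denominators shows that it is undecidable whether a series takes a negative value. The idea of detecting this through a sum of absolute values is due to Kiefer~\cite{kiefer}.

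\begin{proof}[Proof of Theorem~\ref{thm:und}]
Given a series $g$, we construct a family that has Gaussian concentration if and only if $g$ takes a negative value. We may assume that the alphabet is $\{0,1\}$ and that $|g(x)|\le2^{|x|}$. To arrange this, code the letters by binary blocks of a large fixed length, and assign the value $0$ to words that are not concatenations of code blocks.

\emph{A critical value.} Identify words $\omega\in\{1,\dots,4\}^m$ with pairs $(x,y)$ of binary words of length $m$. Let $\langle y\rangle$ be the integer with digits $y$. Then $g^*(\omega)=2g(x)-2\langle y\rangle-1$ is a series with odd values. Represent it by $\phi,\psi\in\mathbb Z^r$ and matrices $H_1,\dots,H_4$. Direct summation gives
\begin{equation}\label{eq:quad}
\sum_{y\in\{0,1\}^m}|g^*(x,y)|=g(x)^2+(2^m-g(x))^2-2\min\{g(x),0\}^2.
\end{equation}
Let $z>0$ be a small rational; all the smallness conditions below are effective. Put $\chi(\emptyset)=1$ and $\chi(\omega)=z^{|\omega|+1}g^*(\omega)$ otherwise, and define
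\[
F(s)=\sum_\omega|\chi(\omega)|s^{|\omega|},\qquad
F_0=1+\sum_{m\ge1}\frac{z^{m+1}}{3^m}\sum_{x\in\{0,1\}^m}\bigl(g(x)^2+(2^m-g(x))^2\bigr).
\]
The inner summand is a series, so $F_0$ comes from a matrix geometric series and is a computable rational. By (\ref{eq:quad}), $F(1/3)\le F_0$, with equality exactly when $g\ge0$. Put $a=3/(5F_0)\le3/5$.

\emph{The process.} Write vectors in $\mathbb R^{r+1}$ as $u=(u_0,u')$, with basis $e_0,\dots,e_r$. Define
\[
A_iu=\bigl(0,\,zH_i(u_0\phi+u')\bigr)\quad(i\le4),\qquad A_iu=a(u_0+z\psi^\top u')\,e_0\quad(i\ge5),
\]
and $A_\omega=A_{\omega_m}\cdots A_{\omega_1}$. Then
\begin{equation}\label{eq:renew}
A_iA_\omega e_0=a\chi(\omega)e_0\qquad(i\ge5,\ \omega\in\{1,\dots,4\}^*).
\end{equation}
We take $z$ so small that $\sum_{i\le4}\|A_i\|<1$ in the $\ell_1$ operator norm. In particular $F(1)<\infty$.

For each nonzero entry $A_i[l',l]$ with $i\le5$, create an \emph{instruction} $(J,l',l,\varsigma)$ of probability $\frac43|A_i[l',l]|$. Here $\varsigma$ is the sign of the entry, $J=\{i\}$ if $i\le4$, and $J=\{5,\dots,9\}$ if $i=5$. These probabilities sum to at most $\frac45+O(z)<1$. Give the remainder to an instruction with $J=\emptyset$.

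A state consists of a vector $Y\in\{\pm1\}^{r+1}$ and an instruction. Given the parent's state $(Y,(J,l',l,\varsigma))$, the $i$th child draws a fresh instruction and independent uniform signs, with one exception: if $i\in J$, its sign in coordinate $l'$ has mean $\frac34\varsigma Y[l]$. This defines positive rational kernels $M_i$. Averaged over the parent's instruction, the vector of the $i$th child has mean $A_iY$.

\emph{Suppose $g$ takes a negative value.} Let $P_h$ be the law on the tree of depth $h$ when the root has a uniform vector $Y_o$ and a fresh instruction. Put $P_h^u=\langle u,Y_o\rangle P_h$ and $N_h(u)=\W{P_h^u}$. We claim that
\begin{equation}\label{eq:Nrec}
N_{h+1}(u)\le\|u\|_1+\sum_{i=1}^9N_h(A_iu).
\end{equation}
Freezing the root argument of a Lipschitz function changes its integral against $P_{h+1}^u$ by at most $\|u\|_1$. It remains to bound the marginal of $P_{h+1}^u$ on the nine subtrees. An instruction $(J,l',l,\varsigma)$ contributes its probability times
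\[
\frac{\varsigma u_l}2\Bigl[\bigotimes_{i=1}^9\bigl(P_h+\tfrac34\mathbf 1_{\{i\in J\}}P_h^{e_{l'}}\bigr)-\bigotimes_{i=1}^9\bigl(P_h-\tfrac34\mathbf 1_{\{i\in J\}}P_h^{e_{l'}}\bigr)\Bigr].
\]
The contributions with $J=\{i\}$ add up to the product with $P_h^{A_iu}$ in place $i$ and $P_h$ elsewhere. Those with $J=\{5,\dots,9\}$ share one bracket, with total coefficient $\frac23(A_5u)_0$. By Lemma~\ref{lem:basic}(c) this bracket has norm at most $\frac{15}2N_h(e_0)$, so together they contribute at most $5N_h(A_5u)$. This proves (\ref{eq:Nrec}), and hence $N_h(e_l)\le\sum_{|\omega|\le h}\|A_\omega\|$.

Since $F(1/3)<F_0$, there is $s\in(\frac13,1)$ with $5asF(s)<1$. Split each word over $\{1,\dots,9\}$ at its letters $i\ge5$. By (\ref{eq:renew}), $\sum_\omega s^{|\omega|}\|A_\omega\|$ is bounded by a constant times $\sum_{j\ge0}(5asF(s))^j$, which is finite. Thus $N_h(e_l)=O(s^{-h})$. Given the state of a vertex $v$ of height $j+1$, its subtrees are independent, and each has law $P_j$ or $P_j\pm\frac34P_j^{e_l}$ for some $l$. So $\delta_v=O(s^{-j})$. As $s^{-2}<9$, we get $\Delta^2=O(n)$, and Theorem~\ref{thm:infl} gives Gaussian concentration.

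\emph{Suppose $g\ge0$.} Identify vertices with words and put $b(\omega)=A_\omega[0,0]$. By (\ref{eq:renew}), and since $\chi$ never vanishes, $b(\omega)\ne0$ exactly when $\omega$ is empty or ends in a letter $i\ge5$. For such $\omega$ we have $b(\omega\omega')=b(\omega)b(\omega')$. The positive numbers $q_j=3^{-j}\sum_{|\omega|=j}|b(\omega)|$ have generating function $(1-sF(s/3)/F_0)^{-1}$. Since $F(1/3)=F_0$, they form an aperiodic renewal sequence with finite mean waiting time. By the renewal theorem, $\inf_jq_j>0$.

Consider the Lipschitz function $f=\frac12\sum_{|v|=h}\sgn(b(v))\,Y_v[0]$. For a nonroot vertex $u$, let $\xi_u$ be $Y_u[0]$ minus its conditional mean given the parent's state. It has mean zero given all variables outside $T_u$, so the $\xi_u$ are orthogonal. Also $\E\xi_u^2\ge7/16$. The coordinates of $Y_u$ are conditionally independent, so $\E[Y_{u\omega}[0]\,\xi_u]=b(\omega)\,\E\xi_u^2$. If $|u|=j$ and $u$ ends in a letter $i\ge5$, it follows that
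\[
|\E[f\xi_u]|=\tfrac12\,3^{h-j}q_{h-j}\,\E\xi_u^2.
\]
There are $5\cdot9^{j-1}$ such vertices for each $1\le j\le h$. By Bessel's inequality, $\Var f$ is at least a positive constant times $h9^h$. Since $K\le2/\sigma^2$, Gaussian concentration fails.
\end{proof}

\section{Discussion}

For $(k,\eps)$-processes, the problem of concentration reduces to the estimation of variances. At probability level $e^{-p}$, the worst Lipschitz function is, up to constants, a sum of $p$ functions of disjoint sets of variables. We know of no earlier two-sided result of this kind for general Markov tree processes, but it has several relatives. For independent signs, $\sigma_p$ is the partition norm that Montgomery-Smith~\cite{ms} used to describe the tails of Rademacher sums, and our lower bound adapts his argument. E.~Milman~\cite{milman} showed that under convexity assumptions weak concentration improves to exponential concentration. For the Ising model on regular trees, Martinelli, Sinclair and Weitz~\cite{msw} passed from a uniform spectral gap to a uniform log-Sobolev inequality. Sly and Zhang~\cite{sz} obtained a log-Sobolev inequality from non-reconstruction and $d\lambda^2<1$, for reversible kernels satisfying a connectivity condition. Theorems~\ref{thm:thr} and~\ref{thm:gamma}(b) give Gaussian concentration in that regime without either restriction.

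Some questions remain open. Theorem~\ref{thm:thr} does not treat the critical case $d\gamma_d^2=1$, where we have only the criterion $\sigma^2=O(n)$ of Corollary~\ref{cor:K}. We have not shown that the logarithm in Theorem~\ref{thm:infl} is needed, nor that Theorem~\ref{thm:und} holds for a single kernel. It would also be interesting to know whether variances control the convex Euclidean-Lipschitz functions studied by Samson~\cite{samson} in the same way.

\end{document}
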